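# On the Number of Neurons That Feedback Saves in Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that every feedforward threshold net with $n$ Boolean inputs and $S\ge n$ neurons, of any depth and with arbitrary real weights, is equivalent to a recurrent net (a neuromaton) with $O\big((S^2(n+\log^2S))^{1/3}\big)$ neurons. The running time and the weights of the neuromaton are not restricted. For $S\le 2^{\sqrt n}$ the bound is $O(n^{1/3}S^{2/3})$, and in the worst case it is optimal up to a constant factor. The main step is a deterministic algorithm that evaluates a feedforward threshold net with $S$ neurons and arbitrary integer weights in space $O(\sqrt S\log^6N)$, where $N$ is the total length of the net and its input.

**Keywords:** Neuromata, threshold circuits, descriptional complexity, Turing machines with advice, space complexity, tree evaluation

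## 1 Introduction

A neuromaton [15] is a recurrent net of threshold neurons that receives its input bit by bit. Such nets are of interest largely because they can be small, and their size has mostly been compared with that of finite automata [1, 11, 15]. Wiedermann [17] compared them with Turing machines and circuits. He showed that families of polynomial size recognize exactly PSPACE/poly. Feedforward nets of polynomial size recognize P/poly, so a super-polynomial advantage of feedback would separate these two classes.

This leaves a quantitative question open. *Given a feedforward net with $S$ neurons, how many neurons does an equivalent neuromaton need?* A net that repeats one layer many times can be folded into a loop, but a general net has no such structure (cf. [16]). It produces $S$ intermediate values, and every neuron may depend on all the earlier ones. It also has about $S^2$ real weights, and a neuron with $S$ inputs may need integer weights of $\Omega(S\log S)$ bits [10]. We know of no earlier general bound that is $o(S)$.

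In this paper we answer the question up to a constant factor for nets with $n$ inputs and $n\le S\le 2^{\sqrt n}$. The worst-case number of neurons is

$$\Theta\big(n^{1/3}S^{2/3}\big).$$

For larger $S$ the upper bound holds with $n+\log^2S$ in place of $n$. Thus feedback shrinks *every* feedforward threshold net whose size exceeds a large enough multiple of $n$. For instance, $n^{10}$ neurons can always be replaced by $O(n^7)$. As in [17], size counts neurons only, and the computation may take exponentially long.

The proof passes through Turing machines with advice and has three steps.

First, we evaluate a net in space about $\sqrt S$. The closest earlier results are those of Williams [18] and Shalunov [13], which rest on the tree evaluation algorithm of Cook and Mertz [6]. They give space $O(\sqrt{Z\log Z})$ for circuits with $Z$ gates of fan-in two. A dense net translates into at least about $S^2$ such gates, so this does not beat the trivial bound $S$. Like these authors, we cut the net into blocks. Linear operations are known to be cheap in algorithms of this kind (cf. [12]), and with short weights little more would be needed. With arbitrary weights, a block of $b$ neurons is determined by $b$ long numbers through $b$ adaptively chosen comparisons. Our main technical contribution is a protocol that resolves all these comparisons in $O(\log^2b)$ rounds with $O(b\log^5 b)$ bits in total. It uses iterative reweighting, an idea familiar from computational geometry [4, 5].

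Second, we replace the weights by advice of length $O(S^2(n+\log^2S))$, from which equivalent weights can be recomputed in small space. The advice lists inputs that pin the neurons down. Decoding it naively would need $S$ nested evaluations of the net. The sampling lemma of linear programming [5, 8] reduces this number to $O(\log S)$.

Third, we store $a$ bits of advice in $O(a^{1/3})$ neurons. This step is simple and uses the familiar device of extracting digits from weights (cf. [14, 15]).

The paper is organized as follows. Section 2 gives the definitions and recalls the tools from space complexity. Section 3 contains the evaluation algorithm. Section 4 proves the main result and draws its consequences for families of neuromata. Section 5 discusses what remains open.

## 2 Preliminaries

Logarithms are binary, and $[A]\in\{0,1\}$ denotes the truth value of a statement $A$. We use the model of [17].

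**Definition 2.1** *A neuromaton of size $s$ has $s$ neurons with states in $\{0,1\}$, prescribed initial states, and integer weights and thresholds. On a word $x_1\dots x_n$, the input neuron has state $x_t$ at time $t\le n$ and state $0$ afterwards. The terminal neuron has state $1$ from time $n$ on. Any other neuron has state $1$ at time $t+1$ iff the weighted sum of the states at time $t$ reaches its threshold. The word is accepted iff the output neuron has state $1$ at some time $t\ge n$.*

For $f:\{0,1\}^n\to\{0,1\}$, let $\mathrm{NA}(f)$ be the least size of a neuromaton that accepts a word $x$ of length $n$ iff $f(x)=1$.

**Definition 2.2** *A feedforward net with $n$ inputs and $S$ neurons computes the values*

$$y_i=\Big[\sum_{j\le n}u_{ij}x_j+\sum_{j<i}w_{ij}y_j\ge\theta_i\Big],\qquad i=1,\dots,S,\tag{1}$$

*where the weights $u_{ij},w_{ij}$ and the thresholds $\theta_i$ are real. Its output is $y_S$.*

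The *predecessors* of a neuron are the inputs and neurons that enter its sum with a non-zero weight. Let $d_i$ be one plus the number of predecessors of neuron $i$. We call $W=\sum_id_i$ the *number of parameters*. If $S\ge n$, then $W\le2S^2$. Let $\mathrm{FF}(f)$ be the least number of neurons in a feedforward net computing $f$.

Our Turing machines are deterministic. Their read-only input and advice tapes and their write-only output tape do not count towards space. We use three standard facts (see [3, 7]).

- Iterated addition of integers has logspace-uniform circuits of fan-in two and logarithmic depth.
- Integer determinants can be computed in space $O(\log^2N)$ on inputs of length $N$.
- If each of $T$ maps is computable in space $\sigma$, and all intermediate results have length $2^{O(\sigma)}$, then their composition is computable in space $O(T\sigma)$. One recomputes intermediate bits on demand.

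We also need the algorithm of Cook and Mertz [6] (see also [9]) for implicitly given circuits. We include its short proof.

**Lemma 2.3 (Cook and Mertz)** *Consider a circuit of depth $D$ whose gates have names of $O(\log K)$ bits. Each gate is a constant or an arbitrary Boolean function of at most $\varphi\le K$ other gates. Suppose that in space $\sigma$ one can list the predecessors of a given gate and evaluate its function on any given arguments. Then the value of any gate can be computed in space $O((\varphi+D)\log K+\sigma)$.*

**Proof:** Let $\mathbb F$ be the smallest field of characteristic two with more than $\varphi+1$ elements. Keep $\varphi+1$ registers over $\mathbb F$. We describe a recursive procedure that adds the value of a gate to a given register $R$ and restores all the other registers.

Let $z\in\{0,1\}^k$ be the values of the predecessors of the gate, and let $p$ be the multilinear polynomial that agrees with its function on $\{0,1\}^k$. Take the first $k$ registers other than $R$, with contents $\rho\in\mathbb F^k$. For each non-zero $\gamma\in\mathbb F$, multiply these registers by $\gamma$, add $z$ to them by recursive calls, and add $p(\gamma\rho+z)$ to $R$. Then remove $z$ by repeating the calls, and divide by $\gamma$.

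As a polynomial in $\gamma$, $p(\gamma\rho+z)$ has degree less than $|\mathbb F|-1$. Its sum over all $\gamma\neq0$ is therefore its constant term $p(z)$. We evaluate $p$ by running through $\{0,1\}^k$, in space that is reused. Each pending call keeps only $O(\log K)$ bits. □

## 3 Evaluating feedforward nets in small space

Our first aim is a space bound in which the number of connections and the lengths of the weights enter only through their logarithms.

**Theorem 3.1** *There is a Turing machine that, given an input $x$ and a feedforward net with $S$ neurons and integer weights and thresholds, of total length $N$ in binary, computes $y_1,\dots,y_S$ in space $O(\sqrt S\log^6N)$.*

We treat the evaluation of a block of $b$ consecutive neurons as a communication problem. Let $Q=\{0,1\}^b$. Let $h_1,\dots,h_b:Q\to\mathbb Z$ be publicly known functions such that $h_i(g)$ depends only on $g_1,\dots,g_{i-1}$.

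An *$i$-cut* is a set of the form $\{g\in Q: h_i(g)\ge a\}$. The $i$-cuts form a chain under inclusion. A cut has a *code* of $b+1$ bits, consisting of a flag for the empty cut and, if the cut is non-empty, one of its elements with the least value of $h_i$.

Suppose an $i$-cut $V_i$ is given for every $i$. Call $i$ a *mismatch* of $g$ if $g_i\ne[g\in V_i]$. Since $[g\in V_i]$ depends only on the earlier bits of $g$,

$$\text{every subset of }\{1,\dots,b\}\text{ is the set of mismatches of exactly one }g\in Q.\tag{2}$$

There are $b$ players, and player $i$ privately holds the code of an $i$-cut $U_i$. They want to find the string $g^*$ that has no mismatch with respect to $U_1,\dots,U_b$. In each round some of them write simultaneously on a public blackboard. The obvious protocol takes $b$ rounds.

**Lemma 3.2** *Let $b\ge2$ and $\ell\ge\max\{64,4\log b\}$ be powers of two. There is a protocol using a public random string of $O(b\ell^5)$ bits with the following properties.*

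1. *It has $O(\ell^2)$ rounds and writes $O(b\ell^5)$ bits. The author of each bit depends only on the random string.*
2. *For all $U_1,\dots,U_b$, its result equals $g^*$ with probability at least $1-2^{-\ell/2}$.*
3. *Given the random string and a subroutine for comparing values of $h_i$, each message can be computed in space $O(b\ell^5)$ from its author's code and the messages of earlier rounds. The result can be computed in the same space from the final blackboard.*

**Proof:** The protocol has phases with parameters $H=2b,\,b,\,b/2,\dots$. The last phase is the first one with $H<4\ell$. Phase $H$ starts with a public set of candidates $G\subseteq Q$ such that $|G|<2^H$. In the first phase $G=Q$.

During a phase, player $i$ has a public chain $\mathcal C_i$ of named $i$-cuts and a private cut $V_i\in\mathcal C_i$. At the start of every phase, $\mathcal C_i$ consists of all $i$-cuts, named by their codes, and $V_i=U_i$.

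*Thinning.* Take a public mass function $\nu:Q\to\{0,1,2,\dots\}$ and an integer $\tau\ge1$. Write $\nu(C)=\sum_{g\in C}\nu(g)$, and give each $C\in\mathcal C_i$ the label $\lfloor\nu(C)/\tau\rfloor$. Among the cuts with a given label we keep only the smallest, and the label becomes its new name. Player $i$ replaces $V_i$ by the kept cut $V_i'$ with the same label. Thus

$$V_i'\subseteq V_i\quad\text{and}\quad\nu(V_i\setminus V_i')<\tau.\tag{3}$$

All players do this at once, without communication.

A phase opens with a thinning in which $\nu$ is the indicator function of $G$ and $\tau=1$. This leaves each $V_i\cap G$ unchanged, and afterwards all names have $H$ bits.

*Halving rounds.* Next comes one round for each $k=H,H/2,\dots$ with $k\ge8\ell$. It shortens the names from $k$ bits to $k/2$ bits. Put

$$\tau=2^{H+1-k/2},\qquad\lambda=2^{k/4},\qquad m=\frac{20\,b\ell^3}{k}.$$

For a mass function $\nu$, define the *margin* of player $i$ as $M_i(\nu)=V_i\setminus C$, where $C$ is the smallest cut in $\mathcal C_i$ with $\nu(V_i\setminus C)<\tau$. When $\nu$ increases pointwise, margins can only shrink.

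The random string supplies fresh, independent, uniform indices $i_1,\dots,i_m$. These players write the names of their cuts $V_{i_1},\dots,V_{i_m}$, which takes $mk=20b\ell^3$ bits. Now everybody can compute the following mass functions. Let $\nu_0$ be the indicator function of $G$. Obtain $\nu_j$ from $\nu_{j-1}$ by multiplying the masses in $M_{i_j}(\nu_{j-1})$ by $\lambda$. The round ends with a thinning by $\nu_m$ and $\tau$.

Each of the $m$ steps adds less than $\lambda\tau$ to the total mass. Since $2m\le5b\ell^2\le2^{2\ell}\le2^{k/4}$, we have

$$\nu_m(Q)<2^H+m\,2^{H+1-k/4}\le2^{H+1}.\tag{4}$$

Hence the new names are smaller than $2^{k/2}$, as required.

*Closing round.* The names now have at most $4\ell$ bits, and every player writes the name of $V_i$. The new candidate set consists of all $g\in Q$ with at most $H/(4\ell)$ mismatches with respect to $V_1,\dots,V_b$. By (2), its size is at most

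$$(b+1)^{\lfloor H/(4\ell)\rfloor}\le2^{H/4}<2^{H/2},\tag{5}$$

so the next phase can start. After the last phase there is exactly one candidate, and it is the result.

There are at most $\ell$ phases, each with at most $\ell$ halving rounds. A halving round uses $m\log b=O(b\ell^3)$ random bits. This gives property 1 and the length of the random string.

*Correctness.* Put $E=H/(4\ell^2)$. Consider a halving round, fix all earlier random choices, and assume $g^*\in G$. Say that the round *fails* if its thinning removes $g^*$ from $V_i$ for more than $E$ indices $i$. Define

$$J_j=\{i: g^*\in M_i(\nu_j)\}.$$

Then $J_0\supseteq J_1\supseteq\dots\supseteq J_m$. By (3), the thinning removes from $V_i$ only elements of $M_i(\nu_m)$. So failure implies $|J_j|>E$ for all $j$.

Call step $j$ a *hit* if $i_j\in J_{j-1}$. The mass of $g^*$ starts at $1$ and is multiplied by $\lambda$ at each hit. Just before a hit it is less than $\tau\le2^H$, because $g^*$ then lies in a margin. Hence there are at most $4H/k$ hits.

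Divide the $m$ steps into $5H/k$ batches of $b\ell/E$ consecutive steps; both numbers are integers. If the round fails, some batch contains no hit although $|J_{j-1}|>E$ at each of its steps. The index $i_j$ is independent of all earlier choices, and these determine $J_{j-1}$. For a fixed batch, this event therefore has probability at most

$$(1-E/b)^{b\ell/E}\le e^{-\ell}.$$

There are $5H/k\le b$ batches. So the probability that some round fails while $g^*\in G$ is at most $\ell^2b\,e^{-\ell}\le2^{-\ell/2}$.

Suppose this does not happen, and let $g^*\in G$ at the start of a phase. The opening thinning does not affect $g^*$, and each halving round gives it at most $E$ new mismatches. In the closing round it has at most $\ell E=H/(4\ell)$ mismatches, so it remains a candidate. By induction over the phases, the result is $g^*$. This proves property 2.

*Space.* We never store the sets $G$, the chains or the mass functions. We store only the blackboard and a record containing, for each step $j$ of each halving round, the name of the cut $C$ that defines its margin. The record is no longer than the blackboard. Everything else is computed by three kinds of subroutine.

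- To test $g\in G$, count the mismatches of $g$ with respect to the cuts named in the previous closing round.
- To compute $\nu_j(g)$, test $g\in G$ and count how many of the first $j$ margins of the round contain $g$.
- To test whether a name is in use after a thinning, and whether the cut of that name contains $g$, run through the old names and compute the label of each by summing over $Q$. The new cut contains $g$ iff all old cuts with that label do.

Each subroutine calls only subroutines for objects defined earlier in the protocol, so the calls are nested to depth $O(\ell^2)$. By (4), each keeps a constant number of variables of $O(b+\ell)$ bits. The same subroutines let us build the record step by step from the blackboard. They also give the successive names of $V_i$ from the code of $U_i$, and they find the last candidate. The total space is $O(b\ell^5)$.

If a blackboard contains a name that is not in use, we let all later messages and the result be zero. For every other blackboard, whether or not a real run produces it, (4) and (5) still hold. The space bound therefore holds on all arguments. □

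**Proof of Theorem 3.1:** Let $b\ge2$ be the least power of two with $b^2\ge S$. Add idle neurons to get $b^2$ neurons, and divide them into $b$ blocks of $b$ consecutive neurons. Take the least $\ell$ allowed in Lemma 3.2, so that $\ell=O(\log N)$.

Consider one block, with values $g\in Q$. The equation of its $i$-th neuron has the form $g_i=[h_i(g)\ge a_i]$. Here $h_i(g)$ is the contribution of the block itself, and $a_i$ is the threshold minus the contribution of the inputs and the earlier blocks. By adding a common constant to both, we may assume that $h_i$ and $a_i$ always lie in $[0,2^L)$, where $L=O(N)$ is a power of two. The true values of the block form the string $g^*$ for the cuts $U_i=\{g:h_i(g)\ge a_i\}$.

Fix a random string $r$ for the protocol. We define a circuit $\Gamma_r$ that has three parts for each block. The bits of $x$ are constant gates.

The first part computes the bits of the numbers $a_i$ from $x$ and the results of the earlier blocks. It has fan-in two and depth $O(\log N)$.

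The second part computes a code of each $U_i$. For an interval $I$ of bit positions, let $z|_I$ be the number formed by the bits of $z$ in $I$. The function

$$g\mapsto\operatorname{sign}\big(h_i(g)|_I-a_i|_I\big)\tag{6}$$

has a description of $b+2$ bits. The description says whether some $g$ satisfies $h_i(g)|_I\ge a_i|_I$. If so, it gives the first such $g$ with the least value of $h_i(g)|_I$, and says whether equality holds for it. From this description, (6) can be evaluated at any string by one comparison of values of $h_i$ restricted to $I$.

For a single position, the description depends on one bit of $a_i$. For a longer interval, the sign equals the sign on the more significant half, unless that is zero, in which case it equals the sign on the other half. So the description for $I$ can be computed from those for its halves in space $O(b+\log N)$, by running through $Q$. The description for the whole interval contains a code of $U_i$. This part has fan-in $O(b)$ and depth $O(\log N)$.

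The third part runs the protocol with the string $r$. It has one gate for each bit of the blackboard and of the result. It has fan-in $O(b\ell^5)$ and depth $O(\ell^2)$.

Altogether $\Gamma_r$ has $N^{O(1)}$ gates and depth $O(b\log^2N)$. Its fan-in is $O(b\log^5N)$, and so is the space needed to compute its wiring and its gate functions. By Lemma 2.3, the value of any of its gates can be computed in space $O(b\log^6N)$.

The true cuts of all the blocks are determined by $x$ and do not depend on $r$. Since $b\,2^{-\ell/2}<1$, some $r$ makes the protocol succeed on the true cuts of every block. For this $r$, induction over the blocks shows that $\Gamma_r$ computes all the $y_i$ correctly.

The machine tries all strings $r$ in turn. For each, it checks whether the values given by $\Gamma_r$ satisfy all the equations (1), recomputing these values on demand. The equations have a unique solution, so the machine outputs the first values that pass the check. □

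This already gives a lower bound for uniform nets of any depth. Call a family of feedforward nets *logspace-uniform* if its $n$-th member, with integer weights in binary, can be printed in space $O(\log n)$.

**Corollary 3.3** *Some language decidable in linear space is not recognized by any logspace-uniform family of feedforward threshold nets with $O(n^2/\log^{13}n)$ neurons.*

Indeed, by Theorem 3.1 every language recognized by such a family is decidable in space $O(n/\sqrt{\log n})$, and the space hierarchy theorem applies.

## 4 The power of small neuromata

We can now state the main result.

**Theorem 4.1**

*(i) Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a feedforward net with $S\ge n\ge2$ neurons and $W$ real parameters. Then*

$$\mathrm{NA}(f)=O\Big(n+\sqrt S\log^7S+\big(W(n+\log^2S)\big)^{1/3}\Big).$$

*In particular, $\mathrm{NA}(f)=O\big((S^2(n+\log^2S))^{1/3}\big)$, which is $O(n^{1/3}S^{2/3})$ for $S\le2^{\sqrt n}$.*

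*(ii) For all sufficiently large $n$ and all $S$ with $n\le S\le2^{n/20}$, there is an $f:\{0,1\}^n\to\{0,1\}$ with $\mathrm{FF}(f)\le S$ and $\mathrm{NA}(f)=\Omega(n^{1/3}S^{2/3})$.*

We prepare the proof with two lemmas. The first replaces the weights by short advice.

**Lemma 4.2** *There is a Turing machine $\mathcal A$ with the following property. For every net as in Theorem 4.1(i), there is an advice string of length $O(W(n+\log^2S))$ with which $\mathcal A$ computes $f$ on $\{0,1\}^n$ in space $O(\sqrt S\log^7S)$.*

**Proof:** Let $y_i(x)$ be the value of neuron $i$ on input $x$. Let $v_i(x)\in\{0,1\}^{d_i}$ consist of a $1$ followed by the values of its predecessors, and put

$$z_i(x)=(2y_i(x)-1)\,v_i(x).$$

Lowering the threshold slightly and rescaling gives a real vector $w$ with $w\cdot z_i(x)\ge1$ for all $x$. Hence, for every $X\subseteq\{0,1\}^n$, there is a unique vector $w_i(X)$ of least Euclidean norm that satisfies these inequalities for all $x\in X$. In particular, $w_i(\emptyset)=0$.

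Say that $x$ *violates* $w_i(X)$ if $w_i(X)\cdot z_i(x)<1$. If $x$ does not violate it, then

$$y_i(x)=[\,w_i(X)\cdot v_i(x)\ge0\,].\tag{7}$$

*Bases.* By the optimality conditions of convex programming, $w_i(X)$ is a non-negative combination of vectors $z_i(x)$, $x\in X$, whose inequalities are tight. By Carathéodory's theorem these vectors can be chosen linearly independent. Fix such a choice, and call the corresponding set $B\subseteq X$ the *$i$-basis* of $X$. Then $|B|\le d_i$, and the same optimality conditions give

$$w_i(X')=w_i(X)\quad\text{whenever }B\subseteq X'\subseteq X.\tag{8}$$

For non-empty $X$, let $Z$ be the matrix with rows $z_i(x)$, $x\in B$. Then $w_i(X)=Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}\mathbf 1$. So the integer vector

$$Z^{\mathsf T}\operatorname{adj}(ZZ^{\mathsf T})\,\mathbf 1\tag{9}$$

is a positive multiple of $w_i(X)$.

Let $P$ be the union over all $i$ of the $i$-bases of $\{0,1\}^n$. Then $|P|\le W$. By (8), no input violates any $w_i(P)$.

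*Sampling.* Order $P$ uniformly at random. Let $T=\lceil\log(|P|+1)\rceil=O(\log S)$. For $0\le t\le T$, let $P_t$ consist of the first $\min\{2^t-1,|P|\}$ elements. An *exception* is a triple $(t,i,x)$ such that $t<T$, $x\in P_{t+1}\setminus P_t$, and $x$ violates $w_i(P_t)$.

We count the exceptions by the argument of [5, 8]. Fix $t$, $i$, and one of the at most $2^t$ positions that make up $P_{t+1}\setminus P_t$. Let $x$ be the element in that position. Given the set $X=P_t\cup\{x\}$, the element $x$ is uniformly distributed among the $2^t$ members of $X$. By (8), it can violate $w_i(X\setminus\{x\})$ only if it belongs to the $i$-basis of $X$. This has probability at most $d_i/2^t$. The expected number of exceptions is therefore at most $TW$. Fix an order with at most $TW$ exceptions.

*The advice.* It consists of:

- the graph of the net;
- the ordered list $P$;
- the $i$-basis of $P_t$ for all $i$ and $t$;
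- all the exceptions $(t,i,x)$, each with the bit $y_i(x)$.

In the last two items, an element of $P$ is given by its position in the list. The total length is $O(Wn+TW\log S)$, as claimed.

*Decoding.* Let $Y_t$ be the table of the values $y_i(x)$ for all $i$ and all $x\in P_t$. The table $Y_0$ is empty. From $Y_t$ and the advice we can read off the matrix $Z$ for each $i$-basis of $P_t$, and compute (9) in space $O(\log^2S)$. For $t=0$ we take zero vectors instead. These vectors define a feedforward net $\mathcal F_t$ with $S$ neurons, integer weights, and a description of length $S^{O(1)}$.

For $x\in P_{t+1}\setminus P_t$, modify $\mathcal F_t$ by replacing neuron $i$ with the constant $y_i(x)$ whenever $(t,i,x)$ is an exception. By (7) and induction on $i$, every neuron of the modified net takes its true value on $x$. Theorem 3.1 therefore computes $Y_{t+1}$ from $Y_t$ and the advice in space $O(\sqrt S\log^6S)$.

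Finally, $Y_T$ gives $\mathcal F_T$. No input violates any $w_i(P)$, so this net computes $f$ everywhere, and one more application of Theorem 3.1 evaluates it on the actual input. We have composed $T+1$ maps whose intermediate results have length $S^{O(1)}$. The total space is $O(\sqrt S\log^7S)$. □

The simulation in [17] spends a constant number of neurons on every cell of the work tape and on every bit of advice. The next lemma makes the advice much cheaper.

**Lemma 4.3** *Fix a Turing machine. If it computes $f$ on $\{0,1\}^n$ in space $\sigma$ with an advice string of length $a$, then $\mathrm{NA}(f)=O(n+\sigma+a^{1/3})$.*

**Proof:** Let $q$ be the least power of two with $q^3\ge a$. Pad the advice and cut it into $q^2$ numbers $\alpha_{ij}$ of $q$ bits each, where $1\le i,j\le q$.

Give the machine three more tapes of length $q$. Two of them hold unit vectors $e$ and $e'$, which select a pair $(i,j)$. The third holds a binary number $z$. For each $i$, take a neuron that reads these tapes and fires iff

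$$\sum_j\alpha_{ij}e'_j-z+2^qe_i\ge2^q.$$

The disjunction of these $q$ neurons tells whether $\alpha_{ij}\ge z$ for the selected pair. Using this test, the machine can find $\alpha_{ij}$ by binary search. It can thus do without its advice tape, keeping only the position of the advice head in a counter. The constants $a$ and $q$ are made part of its initial configuration.

Encode a configuration of the new machine, including its input tape, by $O(n+\sigma+q)$ bits, with the state and the head positions written as unit vectors. Let halting configurations be their own successors. The successor of a configuration is computed by a layered threshold circuit with $O(n+\sigma+q)$ neurons and constant depth $c$. Indeed, the scanned symbols are disjunctions of conjunctions, the test above takes two layers, the transition rule has constant size, and cells and head positions are updated locally.

Let the first layer of this circuit read its configuration from the last layer. Initialize all layers with the values they take on a fixed rejecting configuration, so that the resulting recurrent net is at rest.

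It remains to load the input. A shift register of $n$ neurons collects $x$, and a chain of $O(n)$ neurons emits a single pulse at the moment the register is full. Each bit of the initial configuration is a constant, a bit of $x$, or the negation of a bit of $x$. For each such bit add two neurons, *set* and *reset*, of which the appropriate one fires in response to the pulse. Connect them to the corresponding neuron of the last layer, with a positive and a negative weight large enough to override its other inputs.

The last layer then holds the initial configuration at some time $t_0>n$, and the $j$-th configuration at time $t_0+cj$. At all other times it holds the rejecting configuration. The output neuron copies the bit that represents the accepting state. □

**Proof of Theorem 4.1:** Lemmas 4.2 and 4.3 give the first bound in (i). The second follows because $W\le2S^2$, $n\le(nS^2)^{1/3}$ and $\sqrt S\log^7S=O(S^{2/3})$.

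For (ii) we use the capacity formula of Baldi and Vershynin [2]. Consider fully connected layered threshold nets with layer sizes $n_1,\dots,n_L$, where the first layer holds the Boolean inputs. If $n_j>18\log(Ln_k)$ for all $j<k$, then the logarithm of the number of functions computed by such nets is

$$\Theta\Big(\sum_{k<L}\min\{n_1,\dots,n_k\}\,n_kn_{k+1}\Big).$$

Take the layer sizes $(n,p,p,1)$ with $p=\lfloor(S-1)/2\rfloor$. The hypothesis holds when $n$ is large and $n\le S\le2^{n/20}$. Hence $2^{\Omega(nS^2)}$ functions $f$ have $\mathrm{FF}(f)\le S$.

On the other hand, there are at most $2^{s^2}$ threshold functions of $s\ge2$ variables (see [2]). Counting the initial states as well, at most $2^{s^3+s}$ functions have $\mathrm{NA}(f)\le s$. So one of the functions above needs $s=\Omega((nS^2)^{1/3})$. □

Let $\mathrm{FF}[S(n)]$ and $\mathrm{NA}[S(n)]$ be the classes of languages recognized by non-uniform families of feedforward threshold nets and of neuromata, respectively, with $O(S(n))$ neurons. Theorem 4.1 gives a sharp form of the inclusion of circuit families in families of neuromata noted in [17].

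**Corollary 4.4** *For every real $k\ge1$,*

$$\mathrm{FF}[n^k]\subseteq\mathrm{NA}[n^{(2k+1)/3}].$$

*The inclusion fails if $n^{(2k+1)/3}$ is replaced by any function that is $o(n^{(2k+1)/3})$.*

The theorem can also be read as a statement about individual functions.

**Corollary 4.5** *There is a constant $C$ such that every Boolean function $f$ of $n\ge2$ variables with $\mathrm{NA}(f)\ge Cn$ and $\mathrm{FF}(f)\le2^{\sqrt n}$ satisfies*

$$\mathrm{FF}(f)=\Omega\big(\mathrm{NA}(f)^{3/2}/\sqrt n\big).$$

To see this, note that Theorem 4.1(i) with $S=n$ excludes $\mathrm{FF}(f)\le n$ once $C$ is large enough. Then apply it with $S=\mathrm{FF}(f)$.

Counting alone can show that *some* functions benefit from feedback. Corollary 4.5 says that, within its range, every function whose neuromata are much larger than the input does.

## 5 Conclusions

We have determined, up to a constant factor, the worst-case size of a neuromaton equivalent to a feedforward threshold net with $n$ inputs and $S$ neurons, for $n\le S\le2^{\sqrt n}$. It is the cube root of the number of bits needed to tell the functions computed by such nets apart. Neither the $S$ intermediate values nor the precision of the weights adds anything to this cost.

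Two questions remain open. For $2^{\sqrt n}<S\le2^{n/20}$, our bounds differ by a factor $O(\log^{1/3}S)$, which comes from the term $\log^2S$ in Lemma 4.2. Also, our neuromata may run for $2^{O(\sqrt S\log^7S)}$ steps, and we do not know how much of the saving survives in polynomial time. Finally, the saving proved here is polynomial, so it does not decide whether P/poly differs from PSPACE/poly.
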